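\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathbb Y}
\newcommand{\proj}{\mathbf{proj}}
\newcommand{\conv}{\mathbf{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Can a Normalized Gradient Replace Damping?\\ Worst-Case Rates of a Multiobjective Accelerated Gradient-like Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
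The multiobjective accelerated flow with asymptotic vanishing normalized gradient, introduced by Yin, has damping $\beta/t$ along the steepest descent direction and an additional damping, with coefficient $(\alpha-\beta)/t$, of every deviation from that direction. Its known rates require $\beta\ge3$. We ask whether the second kind of damping can replace the first. For smooth convex problems on $\R^n$ with $n$ large, we show that the worst-case exponent of the merit function is $\min\{2,\frac23(\beta+\kappa(\alpha-\beta))\}$ for one objective and $\min\{2,2\beta,\frac23(\beta+\kappa(\alpha-\beta))\}$ for several objectives, where $\kappa=e^{-\Theta(n)}$. Thus $\beta\ge3$ is necessary for acceleration in all dimensions, whatever $\alpha$ is. In a fixed dimension it is not necessary, but the price is a value of $\alpha$ exponential in $n$. With one objective even $\beta=0$ is then allowed. With two objectives a second threshold appears at $\beta=1$, and no value of $\alpha$ removes it.
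\end{abstract}

\section{Introduction}
We work in the Euclidean space $\R^n$ and consider the problem
\begin{equation}\label{eq:MOP}
\min_{x\in\R^n}F(x):=(f_1(x),\dots,f_m(x))^\top, \tag{MOP}
\end{equation}
with convex and continuously differentiable objectives. Accelerated methods for \eqref{eq:MOP} are commonly designed through inertial flows, whose rates depend on the amount of damping. We first recall what is known about this dependence and then state our question.

\subsection{Accelerated gradient flows and the critical damping}
For $m=1$, the flow $\ddot x+\frac\alpha t\dot x+\nabla f(x)=0$ has the rate $O(1/t^2)$ if $\alpha\ge3$ \cite{SBC,ACPR}. If $\alpha<3$, the rate is $O(t^{-2\alpha/3})$, and this exponent is optimal for convex functions \cite{ACR,AAD}. The value $3$ is also the threshold for convergence of the trajectories \cite{JR,Morteza}.

Let $C(x)=\conv\{\nabla f_i(x):i=1,\dots,m\}$. Sonntag and Peitz \cite{SP} proposed the multiobjective system
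\begin{equation}\label{eq:MAVD}
\frac\alpha t\dot x(t)+\proj_{C(x(t))+\ddot x(t)}(0)=0, \tag{MAVD}
\end{equation}
and proved for $\alpha\ge3$ that the merit function $\varphi$ of Tanabe et al.\ \cite{TFY} decays like $O(1/t^2)$.

\subsection{Search direction correction}
The FIRE method of molecular simulation \cite{FIRE} turns the velocity towards the steepest descent direction by means of a normalized gradient. Wang, Jia and Wen \cite{WJW} combined this correction with vanishing damping. Yin \cite{Yin} extended their flow to \eqref{eq:MOP} and introduced a second parameter $\beta$. With
\[
\hat g(x)=\frac{\proj_{C(x)}(0)}{\|\proj_{C(x)}(0)\|},
\]
Yin's flow is
\begin{equation}\label{eq:MAVNG}
\frac\alpha t\dot x(t)+\proj_{C(x(t))+\frac{\alpha-\beta}{t^p}\|\dot x(t)\|\hat g(x(t))+\ddot x(t)}(0)=0. \tag{MAVNG}
\end{equation}
We take $p=1$ throughout. This is the case in which correction and damping have the same order, and it is the one discretized in \cite{WJW,Yin}. For $m=1$ and $\alpha\ge\beta=3$, the rate $O(1/t^2)$ is proved in \cite{WJW}. For any $m$ and $\alpha\ge\beta\ge3$, the rate $O(\ln^2t/t^2)$ is proved in \cite{Yin}. We know of no upper or lower bound for $\beta<3$ and $\alpha>\beta$.

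\subsection{Motivation}
Put $\gamma=\alpha-\beta$ and $q=\dot x+\|\dot x\|\hat g(x)$. Then \eqref{eq:MAVNG} takes the form
\[
\ddot x+\frac\beta t\dot x+\frac\gamma t\,q+G=0,\qquad G\in C(x),
\]
and it dissipates energy at a rate of at least $\frac\beta t\|\dot x\|^2+\frac\gamma{2t}\|q\|^2$. The analyses in \cite{WJW,Yin} discard the second term, which is why they need $\beta\ge3$. However, $q$ vanishes only when the trajectory moves exactly along the steepest descent direction. Subcritical damping fails because of persistent oscillation, and one does not expect an oscillating trajectory to move that way for long. This suggests the following question.

\medskip
{\it Can a strong correction make up for a subcritical $\beta$, and if so, how strong must it be?}

\subsection{Contributions}
Let $\nu_{n,m}(\alpha,\beta)$ be the worst-case decay exponent of $\varphi$ over all problems with $n$ variables and $m$ objectives (Definition \ref{def:nu}). We allow any $\alpha>1$ and $0\le\beta\le\alpha$. Set
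\begin{equation}\label{eq:constants}
\Lambda_n=48(n+1)^34^n,\qquad \kappa_n^-=\frac1{450\Lambda_n^2},\qquad \kappa_n^+=2\Big(\frac78\Big)^{\lfloor(n-9)/4\rfloor}.
\end{equation}
\begin{itemize}
\item[$\bullet$] Our main result, Theorems \ref{thm:upper} and \ref{thm:lower}, is the two-sided estimate
\begin{equation}\label{eq:main}
\mathcal N_m(\kappa_n^-)\le\nu_{n,m}(\alpha,\beta)\le\mathcal N_m(\kappa_n^+),\qquad
\mathcal N_m(\kappa)=\begin{cases}\min\{2,\frac23(\beta+\kappa\gamma)\},&m=1,\\[2pt] \min\{2,2\beta,\frac23(\beta+\kappa\gamma)\},&m\ge2.\end{cases}
\end{equation}
The first inequality holds for all $n$, and the second for $n\ge33$. So the correction acts as additional damping, but with an efficiency that is exponentially small in the dimension. Table \ref{tab} lists the consequences.

\item[$\bullet$] The first inequality gives accelerated rates below the critical damping. If $\beta+\kappa_n^-\gamma>3$, the rate is $O(1/t^2)$ for one objective, even when $\beta=0$. If also $\beta>1$, the rate $O(\ln^2t/t^2)$ of \cite{Yin} holds for any number of objectives.

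\item[$\bullet$] The second inequality rests on two constructions. The first is a particle that bounces in a thin cone and moves along the steepest descent direction for all but an exponentially small fraction of the time. The second uses two objectives to make that fraction arbitrarily small in $\R^{10}$. It produces the threshold $\beta=1$, which has no counterpart for one objective.
\end{itemize}

\begin{table}[ht]
\centering
\caption{The worst-case exponent for $\beta<3$ (Corollary \ref{coro}).}\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
\textbf{Regime}&$m=1$&$m\ge2$\\
\midrule
$\alpha$ fixed, $n\to\infty$&$2\beta/3$&$2\beta/3$\\
$n\ge10$ fixed, $\alpha$ large&$2$&$\min\{2,2\beta\}$\\
$\alpha-\beta$ needed for the exponent $2$, if $1\le\beta<3$&$(3-\beta)e^{\Theta(n)}$&$(3-\beta)e^{\Theta(n)}$\\
$\alpha-\beta$ needed for the exponent $2$, if $0\le\beta<1$&$e^{\Theta(n)}$&none suffices ($n\ge10$)\\
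\bottomrule
\end{tabular}
\end{table}

Several tools are adapted from earlier work. Our length estimate perturbs the mean width argument for self-contracted curves of Manselli and Pucci \cite{MP}; see also \cite{DDDL}. The idea of realizing a self-contracted curve as a descent curve of a convex function is from \cite{DL}, and the curve we use is a screw line in the sense of \cite{vNS}. Ryu \cite{Ryu} used angular momentum in a nearly conical potential to bound Nesterov's flow from below. The approximation of elastic impacts by a penalty is classical \cite{Schatzman}.

\subsection{Organization}
Section \ref{sec:pre} fixes the setting and defines the exponent. Section \ref{sec:upper} proves the convergence rates, and Section \ref{sec:lower} constructs the slow trajectories. The purely geometric proofs are in the appendices.

\section{Preliminary}\label{sec:pre}
\subsection{Notation}
Inequalities between vectors are componentwise, and $s_+=\max\{s,0\}$. We write $|I|$ for the Lebesgue measure of $I\subseteq\R$, and $\mathbb B$ for the closed unit ball of $\R^n$. Level sets are $\mathcal L(F,a)=\{x:F(x)\le a\}$. The parameters always satisfy $\alpha>1$, $0\le\beta\le\alpha$ and $\gamma=\alpha-\beta$.

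\subsection{Pareto optimality and merit function}
A point $x$ is weakly Pareto optimal if no $y$ satisfies $F(y)<F(x)$. The set of these points is $\mathcal P_w$. For convex objectives, $x\in\mathcal P_w$ if and only if $0\in C(x)$, so $\hat g$ is defined and continuous outside $\mathcal P_w$. The merit function
\[
\varphi(x)=\sup_{z\in\R^n}\min_{i=1,\dots,m}\big(f_i(x)-f_i(z)\big)
\]
is nonnegative and vanishes exactly on $\mathcal P_w$ \cite{TFY}. For $m=1$ it equals $f(x)-\inf f$.

\subsection{Assumption}
We use the problem class of \cite{Yin}.
\begin{assum}\label{as1}
Every $f_i$ is convex and bounded below, and has a Lipschitz continuous gradient.
\end{assum}
\begin{assum}\label{as2}
At least one $f_i$ has bounded level sets.
\end{assum}
Each set $\mathcal L(F,F(x))$ is then compact, and the supremum defining $\varphi(x)$ is attained in it. It also contains a weakly Pareto optimal point, namely a minimizer of $\sum_if_i$ over it. This is the third assumption of \cite{Yin}.

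\subsection{Solutions and the worst-case exponent}
\begin{definition}
A solution on $[1,T]$ is a $C^1$ curve $x:[1,T]\to\R^n\setminus\mathcal P_w$ with absolutely continuous derivative, which satisfies $x(1)=x_0$, $\dot x(1)=0$, and \eqref{eq:MAVNG} almost everywhere.
\end{definition}
Write $v=\|\dot x\|$ and $q=\dot x+v\hat g(x)$. By the variational inequality for the projection, \eqref{eq:MAVNG} is equivalent to
\begin{equation}\label{eq:flow}
\ddot x+\frac\beta t\dot x+\frac\gamma tq+G=0,\qquad G\in C(x),\qquad \ip G{\dot x}=\max_i\ip{\nabla f_i(x)}{\dot x}.
\end{equation}
This differential inclusion is upper semicontinuous with nonempty compact convex values. Hence solutions exist for every $x_0\notin\mathcal P_w$, and they can be continued as long as they stay away from $\mathcal P_w$. See \cite[Section 3]{Yin}, where the condition $\beta\ge3$ plays no role. We do not need uniqueness.

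We measure the initial data by
\[
E_0=\max_i\big(f_i(x_0)-\inf f_i\big),\qquad D=\diam\mathcal L(F,F(x_0)).
\]
\begin{definition}\label{def:nu}
The worst-case exponent $\nu_{n,m}(\alpha,\beta)$ is the supremum of all $\nu$ for which there is a constant $C$ such that
\begin{equation}\label{eq:rate}
\varphi(x(T))\le C\,(E_0+D^2)\,T^{-\nu}
\end{equation}
for every $F:\R^n\to\R^m$ satisfying Assumptions \ref{as1} and \ref{as2}, every $T>1$, and every solution on $[1,T]$.
\end{definition}

\begin{remark}\label{rem}
As in the estimates of \cite{SBC,WJW,Yin}, the constant does not involve the Lipschitz constants of the gradients. The curve $x(t/t_0)$ solves the system for $F/t_0^2$ from the initial time $t_0$. So \eqref{eq:rate} is equivalent to the bound $C(E_0+D^2/t_0^2)(t_0/T)^\nu$ for all initial times $t_0\ge1$ and all problems with $1$-Lipschitz gradients.

We always have $0\le\nu_{n,m}\le2$. Indeed, Lemma \ref{lem:basic}(i) below gives $\varphi(x(T))\le E_0$. For $f_i=\|x\|^2/(8T^2)$ and $\|x_0\|=1$, it gives $v\le1/(2T)$, and hence $\varphi(x(T))\ge1/(32T^2)$.
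\end{remark}

\section{Asymptotic analysis below the critical damping}\label{sec:upper}
In this section $x$ is a solution on $[1,T]$. We show that $q$ cannot be small on average while the energy is much larger than $D^2/t^2$, unless $m\ge2$ and almost all of the energy is kinetic. We start with three differential inequalities.

\begin{lem}\label{lem:basic}
Let $\mathcal W_i=f_i(x)+\frac12v^2$. Let $y$ be an absolutely continuous curve, and let $\sigma=\min_i(f_i(x)-f_i(y))$. Then, almost everywhere,
\begin{itemize}
\item[\rm(i)] $\dot{\mathcal W}_i\le-\frac\beta tv^2-\frac\gamma{2t}\|q\|^2$; in particular $x(t)\in\mathcal L(F,F(x_0))$;
\item[\rm(ii)] $\frac d{dt}\ip{\dot x}{x-y}\le v^2-\sigma+v\|\dot y\|+\frac{2\alpha}tv\|x-y\|$;
\item[\rm(iii)] $\frac d{dt}\|x-y\|\le\|q\|+\|\dot y\|$ at times when $\sigma\ge0$.
\end{itemize}
\end{lem}
\begin{proof}
We have $\dot{\mathcal W}_i\le\ip{G+\ddot x}{\dot x}$ and $\ip q{\dot x}=\frac12\|q\|^2$, which gives (i). By convexity, $\ip w{x-y}\ge\sigma$ for every $w\in C(x)$. Taking $w=G$ and using $\|\ddot x+G\|\le2\alpha v/t$ gives (ii). If $\sigma\ge0$, taking $w=\proj_{C(x)}(0)$ gives $\ip{\hat g(x)}{x-y}\ge0$. Since $\dot x=q-v\hat g(x)$, (iii) follows.
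\end{proof}

The dimension enters only through the next lemma.

\begin{lem}\label{lem:length}
Let $x:[c,d]\to\R^n$ and $A:[c,d]\to\R$ be absolutely continuous, with $A$ nondecreasing, and let $u:[c,d]\to\R$ be continuous. Suppose that for all $s\le r\le\tau$ in $[c,d]$:
\begin{itemize}
\item[\rm(H1)] if $u\le u(\tau)$ on $[s,\tau]$, then $\|x(r)-x(\tau)\|\le\|x(s)-x(\tau)\|+A(r)-A(s)$;
\item[\rm(H2)] if $u\le u(s)$ on $[s,\tau]$, then $\|x(\tau)-x(s)\|\le A(\tau)-A(s)$.
\end{itemize}
Then $\int_c^d\|\dot x\|\,dt\le\Lambda_n\big(\diam x([c,d])+A(d)-A(c)\big)$.
\end{lem}
\begin{proof}
See Appendix \ref{app:length}.
\end{proof}

Let $z$ attain the supremum in $\varphi(x(T))$, and put
\[
R_i=\mathcal W_i-f_i(z),\qquad H=\min_iR_i .
\]
These functions are nonincreasing. On $[1,T]$ we have
\begin{equation}\label{eq:H}
0<\varphi(x(T))\le H\le R_i\le E_0,\qquad\|x-z\|\le D .
\end{equation}
For an interval $I=[a,b]\subseteq[1,T]$, define
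\[
E=H(b),\quad \mathcal K=\frac1{E|I|}\int_Iv^2dt,\quad \mathcal Q=\frac1{E|I|}\int_I\|q\|^2dt,\quad
\varepsilon=\frac D{|I|\sqrt E},\quad \Sigma=\sum_{i=1}^m\ln\frac{R_i(a)}{R_i(b)} .
\]

\begin{lem}\label{lem:window}
Let $2\alpha|I|\le a$ and $0<\eta\le\frac12$. Then
\begin{itemize}
\item[\rm(i)] $\beta\mathcal K+\frac\gamma2\mathcal Q\le\frac b{|I|}\big(\frac{H(a)}E-1\big)$;
\item[\rm(ii)] $1-\eta\le\frac32\mathcal K+\frac{2\varepsilon}\eta\sqrt{\mathcal K}$;
\item[\rm(iii)] $\mathcal K\le2\Lambda_n(\varepsilon+\sqrt{\mathcal Q})$, if $m=1$ and $H(a)\le2E$;
\item[\rm(iv)] $1-\frac{\mathcal K}{2(1-\eta)}\le225\Lambda_n^2\mathcal Q+60\Lambda_n\frac{\varepsilon(1+\Sigma)}\eta$.
\end{itemize}
\end{lem}
\begin{proof}
(i) Integrate Lemma \ref{lem:basic}(i) over $I$, for an index with $R_i(a)=H(a)$.

(ii) Take $y=z$ in Lemma \ref{lem:basic}(ii). Then $\sigma=H-\frac12v^2\ge E-\frac12v^2$, and $2\alpha/t\le1/|I|$. Multiply by the cutoff $\min\{1,\dist(t,\partial I)/(\eta|I|)\}$, whose mean is $1-\eta$, and integrate by parts. This gives
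\[
(1-\eta)E|I|\le\frac32\int_Iv^2dt+\Big(1+\frac1\eta\Big)\frac D{|I|}\int_Iv\,dt .
\]
The claim follows from $\int_Iv\,dt\le|I|\sqrt{E\mathcal K}$.

(iii) By Lemma \ref{lem:basic}(iii) with $y\equiv x(\tau)$ and $y\equiv x(s)$, conditions (H1) and (H2) hold on $I$ for $u=-f(x)$ and $\dot A=\|q\|$. Hence $\int_Iv\,dt\le\Lambda_n(D+|I|\sqrt{E\mathcal Q})$. Since $z$ minimizes $f$, we also have $v^2\le2H(a)\le4E$. These two bounds give the claim.

(iv) Define
\[
S(t)=\sum_i\ln\frac{R_i(a)}{R_i(t)},\qquad A(t)=\int_a^t\|q\|\,ds+\frac{2D}\eta S(t),\qquad Z=\Big\{t\in I:\tfrac12v(t)^2<(1-\eta)E\Big\}.
\]
Our aim is to bound $|Z|$. Let $[c,d]$ be the closure of a connected component of $Z$. We first check (H1) and (H2) on $[c,d]$ with $u=v$.

If $r\le\tau$ and $v(r)\le v(\tau)$, then $F(x(\tau))\le F(x(r))$, because every $\mathcal W_i$ is nonincreasing. So (H1) follows from Lemma \ref{lem:basic}(iii) with $y\equiv x(\tau)$.

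For $c\le s\le t\le d$, put
\[
y_s(t)=z+\vartheta(t)(x(s)-z),\qquad\vartheta(t)=\Big(1-\frac{S(t)-S(s)}\eta\Big)_+ .
\]
Let $h_i=f_i(x(s))-f_i(z)=R_i(s)-\frac12v(s)^2$, so that $h_i\ge\eta R_i(s)$. We claim that $\vartheta(t)h_i\le R_i(t)-\frac12v(s)^2$. If $\vartheta(t)=0$, this holds because $R_i(t)\ge E$. Otherwise it follows from
\[
(1-\vartheta(t))h_i\ge R_i(s)\ln\frac{R_i(s)}{R_i(t)}\ge R_i(s)-R_i(t).
\]
By convexity, $f_i(y_s(t))-f_i(z)\le\vartheta(t)h_i$. Therefore
\begin{equation}\label{eq:anchor}
\min_i\big(f_i(x(t))-f_i(y_s(t))\big)\ge\tfrac12v(s)^2-\tfrac12v(t)^2 .
\end{equation}
Suppose that $v\le v(s)$ on $[s,\tau]$. Then Lemma \ref{lem:basic}(iii) applies to $y_s$. Since $y_s(s)=x(s)$ and $\|\dot y_s\|\le D\dot S/\eta$, we obtain
\begin{equation}\label{eq:anchor2}
\|x(\tau)-y_s(\tau)\|+\int_s^\tau\|\dot y_s\|\,dt\le A(\tau)-A(s).
\end{equation}
This implies (H2).

Next we bound $d-c$. If $c>a$, then $\frac12v(c)^2=(1-\eta)E$ and $v\le v(c)$ on $[c,d]$. In this case take $y=y_c$ and $B=A(d)-A(c)$. If $c=a$, take $y=z$ and $B=D+A(d)-A(c)$. In both cases, using \eqref{eq:anchor}, \eqref{eq:anchor2} and Lemma \ref{lem:length}, we have on $[c,d]$
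\[
\sigma\ge(1-\eta)E-\tfrac12v^2,\quad\|x-y\|\le B,\quad\int_c^d\|\dot y\|\,dt\le B,\quad\int_c^dv\,dt\le3\Lambda_nB,\quad v\le\sqrt{2E}.
\]
Integrating Lemma \ref{lem:basic}(ii) gives $(1-\eta)E(d-c)\le\sqrt{2E}\,(\frac92\Lambda_n+4)B$. Hence $\sqrt E\,(d-c)\le15\Lambda_nB$.

Sum over the components and put $\omega=|Z|/|I|$. The Cauchy--Schwarz inequality gives
\[
\omega\le15\Lambda_n\sqrt{\omega\mathcal Q}+30\Lambda_n\frac{\varepsilon(1+\Sigma)}\eta,
\qquad\text{so that}\qquad
\omega\le225\Lambda_n^2\mathcal Q+60\Lambda_n\frac{\varepsilon(1+\Sigma)}\eta .
\]
Finally, $\mathcal K\ge2(1-\eta)(1-\omega)$ by the definition of $Z$.
\end{proof}

\begin{thm}\label{thm:upper}
Let $0\le\nu\le2$, and let $x$ be a solution on $[1,T]$.
\begin{itemize}
\item[\rm(i)] If $\nu<\frac23\beta$, then \eqref{eq:rate} holds with $C=C(\alpha,\beta,\nu)$.
\item[\rm(ii)] If $m=1$ and $\nu<\frac23(\beta+\kappa_n^-\gamma)$, then \eqref{eq:rate} holds with $C=C(\alpha,\beta,\nu,n)$.
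\item[\rm(iii)] If $\nu<\min\{2\beta,\frac23(\beta+\kappa_n^-\gamma)\}$, then, with $C=C(\alpha,\beta,\nu,n)$,
\[
\varphi(x(T))\le C\big(E_0+m^2D^2\ln^2(eT)\big)T^{-\nu}.
\]
\end{itemize}
In particular, the first inequality in \eqref{eq:main} holds for all $n$ and $m$.
\end{thm}
\begin{proof}
Put $\Sigma'=0$ in cases (i) and (ii), and $\Sigma'=\Sigma$ in case (iii). We claim that there is $\ell\in(0,\frac1{2\alpha}]$, depending only on the listed parameters, such that every interval with $b=(1+\ell)a$ satisfies
\begin{equation}\label{eq:alt}
b^\nu H(b)\le a^\nu H(a)\qquad\text{or}\qquad\varepsilon(1+\Sigma')>\ell .
\end{equation}
Suppose not. Then there is a sequence of problems, solutions and intervals with $\ell\to0$ for which both alternatives fail. Apply Lemma \ref{lem:window} with $\eta=\sqrt\ell$, and pass to a subsequence along which $\mathcal K\to\mathcal K_\infty\in[0,\infty]$. Parts (i) and (ii) of the lemma give
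\[
\limsup\Big(\beta\mathcal K+\frac\gamma2\mathcal Q\Big)\le\nu,\qquad\mathcal K_\infty\ge\frac23 .
\]
In case (i) this is already a contradiction. In case (ii), part (iii) of the lemma gives $\liminf\mathcal Q\ge1/(9\Lambda_n^2)\ge\frac43\kappa_n^-$, which is again a contradiction. In case (iii) we have $\beta>0$, and part (iv) gives
\[
\nu\ge\beta\mathcal K_\infty+\kappa_n^-\gamma\Big(1-\frac{\mathcal K_\infty}2\Big)_+ .
\]
On $[\frac23,\infty]$, the right side is smallest at $\mathcal K_\infty=\frac23$ or at $\mathcal K_\infty=2$. Its values there are $\frac23(\beta+\kappa_n^-\gamma)$ and $2\beta$. This contradiction proves \eqref{eq:alt}.

Since $b^\nu\le4a^2$, \eqref{eq:alt} implies
\[
b^\nu H(b)\le\max\big\{a^\nu H(a),\,4\ell^{-4}D^2(1+\Sigma')^2\big\}.
\]
We may assume $\varphi(x(T))\ge E_0T^{-2}$, since otherwise there is nothing to prove. Then $\Sigma\le2m\ln T$ by \eqref{eq:H}. Iterate the last inequality along the points $(1+\ell)^j\le T$. The largest of them is at least $T/2$, and $\varphi(x(T))\le H$ there. This proves (i)--(iii).
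\end{proof}

\section{Construction of slow trajectories}\label{sec:lower}
We proceed in three steps. We first find closed polygons that almost always run along a steepest descent direction. We then make a billiard trajectory follow a tiny copy of such a polygon. Finally, we replace the walls by a smooth convex penalty.

\subsection{Loops of almost steepest descent}
\begin{definition}
A \emph{loop} is a periodic sequence $(p_j)_{j\in\mathbb Z}$ in $\R^d$ whose edges $[p_j,p_{j+1}]$ have the same positive length, and which satisfies
\begin{equation}\label{eq:mirror}
\ip{p_{j+1}-2p_j+p_{j-1}}{p_l-p_j}\ge0\qquad\text{for all }j,l .
\end{equation}
We regard $\R^d$ as a subspace of $\Y=\R^d\times\mathbb C^3=\R^{d+6}$. Let $\mathbf w:\Y\to\Y$ be smooth with $\|\mathbf w\|\le1$. Its \emph{defect} along a polygonal path with unit tangent $\mathbf t$ is the arclength mean of $1+\ip{\mathbf w}{\mathbf t}$. For a loop, the mean is taken over one period.
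\end{definition}

\begin{lem}\label{lem:loops}
\begin{itemize}
\item[\rm(i)] Let $k\ge1$ and $d=4k+1$. There are a loop in $\R^d$ and a norm $\Psi$ on $\R\times\Y$, smooth away from $0$, with the following property. For $\psi=\Psi(1,\cdot)$, the field $\mathbf w=\nabla\psi/\sqrt{1+\|\nabla\psi\|^2}$ has defect less than $2(7/8)^k$.
\item[\rm(ii)] Let $\kappa>0$ and $d=2$. There are a loop in $\R^2$ and a convex quadratic function $\psi$ of the first three real coordinates of $\Y$, with $\partial_3\psi>0$, with the following property. The field $\mathbf w$ obtained by normalizing $\nabla\psi-(\partial_2\psi)e_2$ has defect less than $\kappa$.
\end{itemize}
\end{lem}
\begin{proof}
See Appendix \ref{app:loops}.
\end{proof}

\subsection{Billiard trajectories}
Write $X=(\zeta,x)\in\R^{d+8}$, with $\zeta\in\R$ and $x=(\xi,x')\in\R\times\Y$. For a small $\delta>0$ we consider two models, built from the two parts of Lemma \ref{lem:loops}:
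\[
\begin{array}{llllll}
\text{conical:}& y=\dfrac{x'}{\delta\xi},& V=\|x\|+\Psi(\delta\xi,x'),& \mathbf n=\dfrac{\nabla V}{\|\nabla V\|},& \mathbf a=\dfrac x{\|x\|},& r=\|x\|;\\[10pt]
\text{flat:}& y=\dfrac{x'}\delta,& V=0,& \mathbf n=(0,\mathbf w(y)),& \mathbf a=(1,0),& r=1 .
\end{array}
\]
We will have $\xi>0$ in the conical model and $\xi\equiv1$ in the flat one. The \emph{free equation} is
\begin{equation}\label{eq:free}
\ddot\zeta+\frac\alpha t\dot\zeta=0,\qquad\ddot x+\frac\alpha t\dot x+\frac\gamma t\,v\,\mathbf n(x)+\nabla V(x)=0,\qquad v=\|\dot X\| .
\end{equation}
The coordinate $\zeta$ is only needed to start the final trajectory from rest.

\begin{lem}\label{lem:billiard}
In either model, suppose that the defect is less than $\kappa\le1$, and put $\beta'=\beta+\kappa\gamma$. There is $c>0$ with the following property. For every $T\ge4$ there are $\delta>0$, times $1=t_0<\dots<t_{K+1}\le T$ with $t_K\ge T/2$, and a continuous curve $X$ on $[1,t_{K+1}]$. With $N_0=\dot X(1^+)$ and $N_j=\dot X(t_j^+)-\dot X(t_j^-)$ for $1\le j\le K$, they satisfy:
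\begin{itemize}
\item[\rm(i)] $X$ solves \eqref{eq:free} between the $t_j$, the speed $v$ is continuous, $0<\|x\|\le2$, $0\le\zeta\le\frac1{\alpha-1}$, and $\|N_0\|^2\le2$;
\item[\rm(ii)] $\ip{N_j}{X(t)-X(t_j)}>0$ for $0\le j\le K$ and all $t\ne t_j$;
\item[\rm(iii)] $N_0$ has a nonzero $\zeta$-coordinate, every other $N_j$ has a nonzero last complex coordinate, and in the conical model $\ip{N_j}{X(t_j)}=0$ for $0\le j\le K$;
\item[\rm(iv)] $\|N_K\|\ge c\,T^{-\beta'}/r(t_K)$.
\end{itemize}
\end{lem}
\begin{proof}
\emph{Step 1: making \eqref{eq:mirror} strict.}
For $\omega\in(0,2\pi)^3$, let $\chi_j=(e^{\mathrm ij\omega_1},e^{\mathrm ij\omega_2},e^{\mathrm ij\omega_3})$. For $j\ge1$, the set of $\omega$ with $\|\chi_j-\chi_0\|<j^{-2/5}$ has measure $O(j^{-6/5})$. By the Borel--Cantelli lemma, we can fix $\omega$ and $c_0>0$ such that $\|\chi_j-\chi_l\|\ge c_0|j-l|^{-2/5}$ for all $j\ne l$.

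Put $y_j=(p_j,\varrho\chi_j)\in\Y$. Let $P$ be the period of the loop. Fix $\varrho>0$ so small that the defect along any $P$ consecutive edges $[y_j,y_{j+1}]$ is less than $\kappa$. These edges have equal lengths; let $d_j$ be their unit directions. The second difference of $e^{\mathrm ij\omega_s}$ is $-4\sin^2(\omega_s/2)e^{\mathrm ij\omega_s}$. Together with \eqref{eq:mirror}, this gives $c_1>0$ such that
\begin{equation}\label{eq:strict}
\ip{d_j-d_{j-1}}{y_l-y_j}\ge c_1|j-l|^{-4/5}\qquad(j\ne l).
\end{equation}
Moreover, the last complex coordinate of $d_j-d_{j-1}$ has a constant positive modulus.

\emph{Step 2: one flight.}
Let $\dot x^\perp$ be the component of $\dot x$ orthogonal to $\mathbf a$, and let $J=r\|\dot x^\perp\|$. We start at $t_0=1$ with
\[
\zeta=0,\quad\dot\zeta=1,\quad x=(1,\delta y_0),\quad\ip{\dot x}{\mathbf a}=0,\quad\|\dot x^\perp\|=u_0:=2^{-\alpha}/5 .
\]
Thus $\dot\zeta=t^{-\alpha}$. At each time $t_j$ we choose the direction of $\dot x^\perp$ and change nothing else. Hence $v$ and $J$ are continuous. Below, constants in $O(\cdot)$ may depend on $T$, but not on $\delta$ or $j$.

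Put $J_*=\frac12u_0T^{-\beta'}$. Suppose that at a time $t_j\le T$ we have
\begin{equation}\label{eq:ind}
y=y_j,\qquad\xi>0,\qquad\|x\|\le2,\qquad v\le2,\qquad J\ge J_* .
\end{equation}
Then $r$ and $\|\dot x^\perp\|$ are at least $J_*/2$. For a time $O(\delta)$ afterwards, differentiating $x'=\delta\xi y$ along a solution of \eqref{eq:free} gives
\[
\dot x^\perp=(0,\delta\xi\dot y)+O(\delta),\qquad\ddot y=O(1/\delta).
\]
Let $w$ range over the closed ball with centre $y_{j+1}-y_j$ and radius $\frac12\|y_{j+1}-y_j\|$. The map $\dot x^\perp\mapsto\dot y$ is a linear isomorphism from $\mathbf a^\perp$ onto $\Y$. So $w$ determines, continuously, a direction of $\dot x^\perp$ and a time $\tau>0$ with $\tau\dot y(t_j^+)=w$. This time lies between two positive multiples of $\delta$, and $y(t_j+\tau)=y_j+w+O(\delta)$.

For small $\delta$, the map $w\mapsto w+y_{j+1}-y(t_j+\tau)$ therefore sends the ball into itself. By Brouwer's theorem it has a fixed point. We use this $w$ and set $t_{j+1}=t_j+\tau$. Then $y(t_{j+1})=y_{j+1}$, and for $0\le s\le1$,
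\begin{equation}\label{eq:flight}
y(t_j+s\tau)=(1-s)y_j+sy_{j+1}+O(\delta s(1-s)),\qquad\frac{\dot x^\perp}{\|\dot x^\perp\|}=(0,d_j)+O(\delta).
\end{equation}

\emph{Step 3: the bounds \eqref{eq:ind} persist.}
The energy $V+\frac12v^2$ is nonincreasing, because $\gamma\le\alpha$. It is initially less than $2$. Hence $v\le2$ and $\|x\|\le2$; in the flat model, $\|x\|=1+O(\delta)$.

In both models, $\frac d{dt}\frac12J^2=r^2\ip{\ddot x}{\dot x^\perp}$ during a flight. Put $U=0$ in the flat model and $U=r^2(V-r)$ in the conical one. In the latter, $V-r=\delta\xi\psi(y)=O(\delta)$, $\ip{\nabla V}{\mathbf a}=V/r$, and $\nabla V=(1,\nabla\psi(y))+O(\delta)$. So in both models
\[
U=O(\delta),\qquad\dot U=r^2\ip{\nabla V}{\dot x^\perp}+O(\delta),\qquad\ip{\mathbf n}{\dot x^\perp}=\|\dot x^\perp\|\ip{\mathbf w(y)}{d_j}+O(\delta).
\]
Using $\alpha-\beta'=(1-\kappa)\gamma\ge0$ and $J\le vr$, we find
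\begin{align*}
\frac d{dt}\Big[t^{2\beta'}\big(\tfrac12J^2+U\big)\Big]
&=-\gamma t^{2\beta'-1}\Big[(1-\kappa)J^2+vrJ\ip{\mathbf w(y)}{d_j}\Big]+O(\delta)\\
&\ge\gamma t^{2\beta'-1}vrJ\,\Big[\kappa-1-\ip{\mathbf w(y)}{d_j}\Big]-O(\delta).
\end{align*}
The functions $v,r,J,\xi$ are Lipschitz in $t$, uniformly in $\delta$. During $P$ consecutive flights, both $t^{2\beta'-1}vrJ$ and $\|\dot y\|$ are therefore constant up to a factor $1+O(\delta)$. By \eqref{eq:flight} and the bound on the defect, the integral of the last line over these flights is at least $-O(\delta^2)$. There are $O(1/\delta)$ such blocks, and an incomplete block contributes $O(\delta)$. Consequently
\[
t^{2\beta'}J(t)^2\ge u_0^2-O(\delta)
\]
up to the time $t_{j+1}$. For small $\delta$, \eqref{eq:ind} thus holds at $t_{j+1}$ whenever $t_{j+1}\le T$. Let $t_{K+1}$ be the last time not exceeding $T$ that is obtained in this way. Then $K=O(1/\delta)$, $t_K\ge T/2$, and (i) holds.

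\emph{Step 4: the walls.}
For $j\ge1$, \eqref{eq:flight} gives $N_j=\|\dot x^\perp(t_j)\|\,(0,n_j)$, where $n_j\perp\mathbf a(t_j)$ and the $\Y$-component of $n_j$ is $n_j'=d_j-d_{j-1}+O(\delta)$. Also $N_0=(1,\dot x(1^+))$ with $\dot x(1^+)\perp\mathbf a(1)$. For small $\delta$, this proves (iii), and it proves (iv) with $c$ independent of $T$.

Since $n_j\perp\mathbf a(t_j)$, in both models
\[
\ip{n_j}{x(t)-x(t_j)}=\delta\,\xi(t)\ip{n_j'}{y(t)-y_j}.
\]
By \eqref{eq:strict} and $K=O(1/\delta)$, there is $c_2=c_2(T)>0$ such that, for small $\delta$,
\[
\ip{n_j'}{y_l-y_j}\ge c_2\delta^{4/5}\qquad(0\le l\le K+1,\ l\ne j).
\]
This dominates the error $O(\delta s(1-s))$ in \eqref{eq:flight}, also on the two flights adjacent to $t_j$. Hence (ii) holds for $j\ge1$. For $j=0$ and $t>1$,
\[
\ip{N_0}{X(t)-X(1)}\ge\zeta(t)-u_0\|x(t)-x(1)\|\ge(2^{-\alpha}-4u_0)\min\{1,t-1\}>0 .\qedhere
\]
\end{proof}

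\subsection{Smooth convex problems}
\begin{thm}\label{thm:lower}
\begin{itemize}
\item[\rm(i)] If $n\ge33$ and $m\ge1$, then $\nu_{n,m}(\alpha,\beta)\le\frac23(\beta+\kappa_n^+\gamma)$.
\item[\rm(ii)] If $n\ge10$ and $m\ge2$, then $\nu_{n,m}(\alpha,\beta)\le2\beta$.
\end{itemize}
Together with Remark \ref{rem}, this gives the second inequality in \eqref{eq:main}.
\end{thm}
\begin{proof}
For (i), use the conical model with $k=\lfloor(n-9)/4\rfloor\ge6$ and $\kappa=\kappa_n^+<1$. For (ii), use the flat model with any $\kappa\in(0,1]$. In both cases $d+8\le n$, and we regard $\R^{d+8}$ as a coordinate subspace of $\R^n$. Repeating an objective changes neither the flow nor $\varphi$. So it suffices to treat $m=1$ in (i) and $m=2$ in (ii).

\emph{The objectives.}
Fix $T\ge4$, and take $\delta$ and $X$ from Lemma \ref{lem:billiard}. Let $H_j=\{Y\in\R^n:\ip{N_j}{Y-X(t_j)}\ge0\}$ and $R_*=3+\frac1{\alpha-1}$. For $\epsilon>0$, put
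\[
\Pi_\epsilon(Y)=\frac1{2\epsilon^2}\sum_{j=0}^K\dist^2(Y,H_j)+(\|Y\|-R_*)_+^2 .
\]
The last term vanishes near the curve $X$.

In the conical model, let $s_0=\frac12\min_tr(t)$. Define $h(s)=s^2/(2s_0)$ for $0\le s\le s_0$, and $h(s)=s-s_0/2$ for $s\ge s_0$. Take
\[
f=\Pi_\epsilon+h(V(x)).
\]
In the flat model, choose $M$ larger than $|\partial_2\psi(y)|$ near the curve. Take
\[
f_{1,2}=\Pi_\epsilon+\epsilon\big(\psi(y)\pm M\ip{e_2}y\big),\qquad y=x'/\delta .
\]
These functions are convex and coercive. Their gradients are Lipschitz; for $h(V)$, this holds because $V$ is a norm that is smooth away from $0$.

Let $X_\epsilon$ be a maximal solution starting from rest at $X(1)-\epsilon N_0$. For small $\epsilon$, each objective is at most $3$ at this point, and is everywhere at least $\frac12(\|Y\|-R_*)_+^2-1$. Hence
\begin{equation}\label{eq:normal}
E_0\le4,\qquad D\le2R_*+6 .
\end{equation}

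\emph{The flow near the curve.}
By Lemma \ref{lem:billiard}(ii), the curve has a neighbourhood, independent of $\epsilon$, in which each point lies outside at most one $H_j$. If this neighbourhood is small enough, it does not meet $\mathcal P_w$. In the conical model, the reason is that $f>0$ there, while $f(0)=0$ by Lemma \ref{lem:billiard}(iii). In the flat model, $C(Y)$ is the sum of $\nabla\Pi_\epsilon(Y)$ and the segment
\[
\frac\epsilon\delta\big[\nabla\psi(y)-Me_2,\ \nabla\psi(y)+Me_2\big]\subset\Y .
\]
This segment does not contain $0$, because $\partial_3\psi>0$. Its elements have zero $\zeta$-coordinate and zero last complex coordinate. So it contains no nonzero multiple of any $N_j$ either, and therefore $0\notin C(Y)$.

The normalized element of least norm of the segment is $\mathbf w(y)$. Thus, in both models, $\hat g=(0,\mathbf n)$ near the curve in $\bigcap_jH_j$. There $X_\epsilon$ satisfies \eqref{eq:free} up to an error $O(\epsilon)$. In the whole neighbourhood, $\ddot X_\epsilon=-\nabla\Pi_\epsilon(X_\epsilon)+O(1)$, since the speed is bounded by Lemma \ref{lem:basic}(i). Any coordinates beyond the first $d+8$ remain zero.

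\emph{The limit $\epsilon\to0$.}
While $X_\epsilon$ is outside $H_j$, its distance $\rho$ to $H_j$ satisfies $\ddot\rho+\rho/\epsilon^2=O(1)$, and its acceleration parallel to $\partial H_j$ is $O(1)$. Initially $\rho=\epsilon\|N_0\|$ and the velocity is zero. By variation of constants, $X_\epsilon$ enters $H_0$ after a time $\pi\epsilon/2+o(\epsilon)$, at the point $X(1)+o(1)$ and with the velocity $N_0+o(1)$.

Suppose that it leaves the wall $j-1$ with time, position and velocity converging to $t_{j-1}$, $X(t_{j-1})$ and $\dot X(t_{j-1}^+)$. By Gronwall's inequality, it follows the next flight in $C^1$ up to $o(1)$. Since $v$ is continuous at $t_j$, we have $\ip{N_j}{\dot X(t_j^\pm)}=\pm\frac12\|N_j\|^2$. So every flight is transversal to the walls at its ends, and $\dot X(t_j^+)$ is the mirror image of $\dot X(t_j^-)$.

By Lemma \ref{lem:billiard}(ii), the next wall met by $X_\epsilon$ is therefore $\partial H_j$, at a time $s_\epsilon\to t_j$. After that time,
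\[
\rho(t)=\epsilon\Big(\tfrac12\|N_j\|\sin\tfrac{t-s_\epsilon}\epsilon+o(1)\Big),\qquad
\dot\rho(t)=\tfrac12\|N_j\|\cos\tfrac{t-s_\epsilon}\epsilon+o(1),
\]
until $X_\epsilon$ returns to $H_j$. It does so after a time $\pi\epsilon+o(\epsilon)$, with the velocity $\dot X(t_j^+)+o(1)$.

By induction, the solution exists beyond the $K$th impact. Let $T_\epsilon\to t_K$ be the time of deepest penetration during that impact. Then
\[
\Pi_\epsilon(X_\epsilon(T_\epsilon))\to\tfrac18\|N_K\|^2\ge\frac{c^2T^{-2\beta'}}{8r(t_K)^2}.
\]

\emph{The merit function.}
In the conical model, $\varphi=f$, and $h(V)\ge r/2$ on the curve. Thus
\[
\liminf_{\epsilon\to0}\varphi(X_\epsilon(T_\epsilon))\ge\min_{r>0}\Big(\frac r2+\frac{c^2T^{-2\beta'}}{8r^2}\Big)=c'\,T^{-2\beta'/3},
\]
with $c'>0$ independent of $T$. In the flat model, take $z=X(1)$ in the definition of $\varphi$. Since $\Pi_\epsilon(z)=0$, we obtain
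\[
\liminf_{\epsilon\to0}\varphi(X_\epsilon(T_\epsilon))\ge\tfrac18c^2\,T^{-2\beta'}.
\]
Recall \eqref{eq:normal} and $t_K\ge T/2$, and let $T\to\infty$. We see that \eqref{eq:rate} forces $\nu\le\frac23\beta'$ in the first model and $\nu\le2\beta'$ in the second. This proves (i). Letting $\kappa\to0$ proves (ii).
\end{proof}

\begin{coro}\label{coro}
\begin{itemize}
\item[\rm(i)] For every $m$ and $\alpha$, $\lim_{n\to\infty}\nu_{n,m}(\alpha,\beta)=\min\{2,\frac23\beta\}$. The exponent equals $2$ in all dimensions if and only if $\beta\ge3$.
\item[\rm(ii)] Let $n\ge33$ and $\beta<3$. If $m\ge2$, assume also $\beta\ge1$. Then $\nu_{n,m}=2$ if $\alpha-\beta\ge(3-\beta)/\kappa_n^-$, and $\nu_{n,m}<2$ if $\alpha-\beta<(3-\beta)/\kappa_n^+$.
\item[\rm(iii)] Let $\alpha-\beta\ge3/\kappa_n^-$. Then $\nu_{n,1}=2$ for every $\beta\ge0$, while $\nu_{n,m}=\min\{2,2\beta\}$ for $m\ge2$ and $n\ge10$.
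\end{itemize}
\end{coro}
\begin{proof}
Combine Theorems \ref{thm:upper} and \ref{thm:lower} with Remark \ref{rem}, and note that $\kappa_n^+\to0$.
\end{proof}

\section{Conclusion}
The normalized gradient in \eqref{eq:MAVNG} can replace part of the damping in each fixed dimension, but the required strength is exponential in that dimension. The condition $\beta\ge3$ of \cite{Yin} is therefore sharp for dimension-free guarantees. With several objectives, the part of the damping below $\beta=1$ cannot be replaced at all.

Our lower bounds are worst-case statements, in which the problem depends on the horizon $T$. We have not shown that a single smooth problem exhibits these exponents as $t\to\infty$. The base of the exponential between $\kappa_n^-$ and $\kappa_n^+$ also remains open, as do the corresponding thresholds for the discrete algorithms.

\appendix
\section{Auxiliary lemmas}
We use two classical facts about convex bodies.
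\begin{lem}\label{lem:classical}
Let $Q\subset\R^n$ be a compact convex set with nonempty interior.
\begin{itemize}
\item[\rm(i)] $\vol(Q-Q)\le\binom{2n}n\vol(Q)$.
\item[\rm(ii)] If a linear function is nonnegative on $Q$, its mean over $Q$ is at least $\frac1{n+1}$ times its maximum over $Q$.
\end{itemize}
\end{lem}
\begin{proof}
Part (i) is the Rogers--Shephard inequality \cite{RS}. Part (ii) is Minkowski's bound on the distance from the centroid to a supporting hyperplane; see \cite{BF}.
\end{proof}

\begin{lem}\label{lem:cone}
Let $S\subset\R^n$ be a nonempty compact set of unit vectors with $\ip a{a'}\ge-\frac1{2n(n+1)}$ for all $a,a'\in S$. Let $Q=\{w\in\mathbb B:\ip wa\ge0\text{ for all }a\in S\}$. Then, for every $a\in S$,
\[
\frac1{\vol(\mathbb B)}\int_Q\ip wa\,dw\ge\frac1{2e(n+1)4^n}.
\]
\end{lem}
\begin{proof}
Put $\rho^2=\frac1{2(n+1)}$. By Carath\'eodory's theorem, every point of $\conv S$ has squared norm at least $\frac1{n+1}-\frac{\rho^2}n\ge\rho^2$. So the cone $\mathcal C$ generated by $\conv S$ is closed. Normalizing the point of least norm in $\conv S$ gives a unit vector $w_0$ with $\ip{w_0}a\ge\rho$ on $S$.

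Every $y\in\mathcal C\cap\mathbb B$ is a multiple of a point of $\conv S$, with a factor at most $1/\rho$. Hence $\ip ya\ge-\rho/n$ on $S$. So $y+w_0/n$ lies in the dual cone $\mathcal C^*$.

By Moreau's decomposition, each $w\in\mathbb B$ equals $y^*-y$ with $y^*\in\mathcal C^*\cap\mathbb B$ and $y\in\mathcal C\cap\mathbb B$. Writing $w=(y^*+w_0/n)-(y+w_0/n)$ shows that
\[
\mathbb B\subseteq(1+\tfrac1n)(Q-Q).
\]
Lemma \ref{lem:classical}(i) now gives $\vol(Q)\ge e^{-1}4^{-n}\vol(\mathbb B)$. The same inclusion gives $\max_{w\in Q}\ip wa\ge\frac n{n+1}\ge\frac12$. The claim follows from Lemma \ref{lem:classical}(ii).
\end{proof}

\section{Proof of Lemma \ref{lem:length}}\label{app:length}
Put $\theta=\frac1{8n(n+1)}$. Given $s$, call a time $\tau>s$ \emph{cheap} if $A(\tau)-A(s)<\theta\|x(\tau)-x(s)\|$.

We first bound the angle between two cheap chords. Let $\tau_1\le\tau_2$ be cheap, and put $a_i=x(\tau_i)-x(s)$ and $A_i=A(\tau_i)-A(s)$. Let $\tau_i^*$ be the last maximizer of $u$ on $[s,\tau_i]$, so that $\tau_1^*\le\tau_2^*$. Put $a_i^*=x(\tau_i^*)-x(s)$. By (H2) and (H1), respectively,
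\[
\|a_i-a_i^*\|\le A_i\le\theta\|a_i\|,\qquad\|a_2^*-a_1^*\|\le\|a_2^*\|+A_1 .
\]
Square the second inequality and use $\|a_1^*\|\ge(1-\theta)\|a_1\|\ge A_1$. This gives $\ip{a_1^*}{a_2^*}\ge-A_1\|a_2^*\|$. Therefore
\begin{equation}\label{eq:acute}
\ip{a_1}{a_2}\ge-(3\theta+2\theta^2)\|a_1\|\|a_2\|\ge-\frac{\|a_1\|\|a_2\|}{2n(n+1)} .
\end{equation}

For $w\in\mathbb B$, define
\[
\phi_w(s)=\ip w{x(s)}+A(s)/\theta,\qquad\mu_w(s)=\min_{s\le\tau\le d}\phi_w(\tau).
\]
Write $B=A(d)-A(c)$. The function $\mu_w$ is nondecreasing, and its total increase is at most $\diam x([c,d])+B/\theta$. By Fubini's theorem, almost every $s\in(c,d)$ is a point of differentiability of $x$, of $A$, and of $\mu_w$ for almost every $w$.

Fix such a point with $\dot A(s)<\theta\|\dot x(s)\|$. Let $S$ be the closure of the set of directions of the cheap chords from $s$. It contains $\dot x(s)/\|\dot x(s)\|$, and by \eqref{eq:acute} Lemma \ref{lem:cone} applies to it. Let $w$ belong to the set $Q$ of that lemma. Then $\phi_w(\tau)\ge\phi_w(s)$ for all $\tau>s$. For cheap $\tau$ this follows from the definition of $Q$, and for the other $\tau$ from $\|w\|\le1$.

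Thus $\mu_w\le\phi_w$ with equality at $s$. For almost every $w\in Q$, it follows that $\dot\mu_w(s)=\dot\phi_w(s)\ge\ip w{\dot x(s)}$. Lemma \ref{lem:cone} gives
\[
\|\dot x(s)\|\le\frac{2e(n+1)4^n}{\vol(\mathbb B)}\int_{\mathbb B}\dot\mu_w(s)\,dw .
\]
At almost all remaining points, $\|\dot x\|\le\dot A/\theta$. Integration yields
\[
\int_c^d\|\dot x\|\,dt\le\frac B\theta+2e(n+1)4^n\Big(\diam x([c,d])+\frac B\theta\Big)\le\Lambda_n\big(\diam x([c,d])+B\big).
\]
This proves the lemma.\qed

\section{Proof of Lemma \ref{lem:loops}}\label{app:loops}
\subsection{The loop for one objective}
\emph{The descending arc.}
Put $Q=16^k$, $c_l=(7/8)^l$, $\theta_l=\pi4^{-l}$ and $h=\sqrt7\,(7/8)^k$. Then $h^2=\sum_{l>2k}c_l$. For $0\le j\le Q$, define
\[
p_j=\bigg(hj,\ \Big(\frac{\sqrt{c_l}}{2\sin\theta_l}\,e^{2\mathrm ij\theta_l}\Big)_{l=1}^{2k}\bigg)\in\R\times\mathbb C^{2k}=\R^{4k+1}.
\]
Each edge has squared length $\sum_{l\ge1}c_l=7$. For $2\le j\le Q$,
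\[
\frac{\ip{p_1-p_0}{p_j-p_1}}{j-1}=h^2+\sum_{l=1}^{2k}c_lb_l,\qquad
b_l=\cos(j\theta_l)\,\frac{\sin((j-1)\theta_l)}{(j-1)\sin\theta_l}.
\]
Choose $s\in\{1,\dots,2k\}$ with $4^{s-1}<j\le4^s$. If $l>s$, then $j\theta_l\le\pi/4$, so $b_l\ge2/\pi>\frac12$. If $l\le s$, then $\sin\theta_l\ge2\cdot4^{-l}$ gives $|b_l|\le2\cdot4^{l-s}$. The right side is therefore at least
\[
\frac12\sum_{l>s}c_l-2c_s\sum_{i\ge0}\Big(\frac27\Big)^i=\Big(\frac72-\frac{14}5\Big)c_s>0 .
\]
The shift $p_j\mapsto p_{j+1}$ is induced by an isometry. Hence
\begin{equation}\label{eq:sc}
\ip{p_{i+1}-p_i}{p_j-p_{i+1}}>0\qquad(0\le i,\ i+2\le j\le Q).
\end{equation}

\emph{Closing the loop.}
We have $p_Q-p_0=hQe_1=14^k\sqrt7\,e_1$. Return from $p_Q$ to $p_0$ along this segment, in $14^k$ edges of length $\sqrt7$, and extend periodically.

We check \eqref{eq:mirror}. At an interior vertex of the return segment, the second difference is zero. For $0<j<Q$, its first coordinate is zero, and its $l$th complex coordinate is a negative multiple of that of $p_j$. The $l$th complex coordinates of all vertices have the same modulus, so \eqref{eq:mirror} holds. At $j=0$, the second difference is $(p_1-p_0)+\sqrt7\,e_1$. Both summands have a nonnegative inner product with every $p_l-p_0$, by \eqref{eq:sc} and $h>0$. The case $j=Q$ follows by the isometry that sends the first coordinate $\xi$ to $hQ-\xi$ and conjugates the others.

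\emph{The norm.}
Let $d_j$ be the unit direction of $[p_j,p_{j+1}]$ for $0\le j<Q$. Let $\operatorname{arc}(\cdot,\cdot)$ denote length along the descending arc. By \eqref{eq:sc} and linear interpolation, there is $\eta\in(0,1)$ such that
\[
\ip{d_i}{y-p_{i+1}}>\eta\operatorname{arc}(p_{i+1},y)
\]
for every point $y$ of the arc after $p_{i+1}$. Define affine functions on $\Y$ by
\[
\lambda_j(y)=C_j-\eta^j\ip{d_j}{y-p_j},\qquad C_{j+1}=C_j-\sqrt7\,\eta^j\qquad(0\le j<Q).
\]
Let $y$ lie in the open $j$th edge. For $i<j$ and for $i>j$, respectively,
\[
\lambda_i(y)<C_{i+1}-\eta^{i+1}\operatorname{arc}(p_{i+1},y)\le\lambda_j(y),\qquad
\lambda_i(y)\le C_i+\eta^i\operatorname{arc}(y,p_i)<\lambda_j(y).
\]
Choose $C_0$ so large that every $\lambda_i(y)$ exceeds $\|(1,y)\|$ on the arc. Let $\hat\lambda_i$ be the linear form on $\R\times\Y$ with $\hat\lambda_i(1,y)=\lambda_i(y)$. For $M>0$ and an even integer $s\ge2$, put
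\[
\Psi(Y)=M\Big(\|Y\|^s+\sum_{i=0}^{Q-1}\hat\lambda_i(Y)^s\Big)^{1/s}.
\]
This is a norm, and it is smooth away from $0$. On the open $j$th edge, $\nabla\psi\to-M\eta^jd_j$ as $s\to\infty$. If we then let $M\to\infty$, we get $\mathbf w\to-d_j$ there. On the return segment, $1+\ip{\mathbf w}{\mathbf t}\le2$. By dominated convergence, the upper limit of the defect is at most
\[
\frac{2\cdot14^k}{16^k+14^k}<2\Big(\frac78\Big)^k .
\]
This proves (i).

\subsection{The loop for two objectives}
For a small $\eta>0$, take the rhombus with the successive vertices $(-1,0)$, $(0,\eta)$, $(1,0)$, $(0,-\eta)$. The second difference at $p_j$ is $-2p_j$, so \eqref{eq:mirror} holds. In the real coordinates $y^1,\dots,y^8$ of $\Y$, put
\[
\psi(y)=\tfrac12(\eta^2y^1-y^2)^2+\eta^4y^3 .
\]
Then
\[
\nabla\psi-(\partial_2\psi)e_2=\eta^4\big((y^1-\eta^{-2}y^2)e_1+e_3\big).
\]
On the upper and lower edges, $y^2=\pm\eta(1-|y^1|)$. For fixed $|y^1|<1$ and $\eta\to0$, we have $\mathbf w\to\mp e_1$ there, while the unit tangent tends to $\pm e_1$. By dominated convergence, the defect tends to $0$. This proves (ii).\qed

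\end{document}
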